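\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{proposition}[Thm]{Proposition}
\newtheorem{problem}[Thm]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{defin}[Thm]{Definition}
\newtheorem{alg}[Thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Id}{\textnormal{Id}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}


\title[Exact rates for the best approximation tuple algorithm]{The best approximation tuple: exact worst-case rates for the Censor--Reem algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Censor and Reem proposed an algorithm for the best approximation tuple problem in which projections onto intersections of convex sets are replaced by Halpern iterations of growing length. They proved its convergence, without a rate, for compact and strictly convex sets in a Euclidean space. We prove a dimension-free quantitative version of their theorem, valid in every real Hilbert space, and we show that it is sharp. The rate is expressed by two growth functions, which exist for every problem covered by their theorem. For instance, suppose that the intersections are linearly regular and that the objective grows at least like the $q$-th power of the distance to the solution set, $q\geq2$. With steering parameters $a/(t+b)$, the worst-case error after $k$ steps then has the exact order $k^{-r}$, where $r=\min\{a/(q-1),\,a/(q-2+2a),\,1/q\}$. No choice of the steering and relaxation parameters improves on $k^{-1/q}$, even for an intersection of three disks in the plane.
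\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background and contributions}
A best approximation pair of two closed and convex subsets of a real Hilbert space is a pair of points at which the distance between the subsets is attained. Cheney and Goldstein \cite{CG} gave conditions under which alternating projections converge to such a pair. For three or more sets, the cycles of periodic projections have no variational characterization \cite{BCC}. Censor and Reem \cite{CR} therefore proposed another extension, the best approximation tuple (BAT) problem. It asks for a point of one set, the \emph{pivot}, which minimizes a weighted sum of squared distances to the other sets, the \emph{satellites}. This is a problem with hard and soft constraints in the sense of Combettes and Bondon \cite{CB}, with the added difficulty that each satellite is an intersection of simpler sets, its \emph{bricks}, and one can project only onto the bricks and the pivot.

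In its $k$-th step, the algorithm of \cite{CR} approximates the projection onto each satellite by $k+1$ iterations of Halpern's method \cite{Halpern}, and then makes a relaxed projected gradient step. The main result of that paper, \cite[Theorem 3.5]{CR}, shows that the iterates converge to the unique solution if the space is finite-dimensional, all the sets are compact, and every satellite is strictly convex and disjoint from the pivot. The proof rests on compactness and provides no error estimate. The convergence theorems for the two-set predecessors of the algorithm \cite{ACJ,CMR} are qualitative too, and Aharoni, Censor and Jiang end \cite{ACJ} by asking for rates of convergence for their method.

In this paper we determine how fast the algorithm of \cite{CR} converges. The answer depends on two functions. The first, $\varphi$, bounds from below the growth of the objective away from the solution set. The second, $\psi$, bounds from below the violation of the bricks in terms of the distance to their intersection. Moduli of this type are a standard tool for Fej\'er monotone iterations \cite{BLT,KLN}, although the present iteration is not Fej\'er monotone. Theorem \ref{thm:Main} gives:
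\begin{itemize}
\item an error bound for the last iterate, for arbitrary steering parameters and in any real Hilbert space, which contains the convergence assertion of \cite[Theorem 3.5]{CR};
\item a lower bound which holds for every choice of the steering and relaxation parameters;
\item the exact order of the worst-case error, for all $\varphi$ and $\psi$, for a class of steering sequences which includes the standard one, $1/(t+2)$; this sequence turns out to be optimal;
\item the exact order for the sequences $a/(t+b)$ with $a<1$, when $\psi$ is quadratic; the formula for the rate changes at $a=1/2$ and at $a=1$.
\end{itemize}

The upper bounds do not follow from the size of the error in the approximate projections. With the standard steering sequence and quadratic $\psi$, the known bound on this error has order $k^{-1/2}$ \cite{BGBS}. We estimate instead the amount by which the approximate projections violate the Pythagorean inequality of an exact projection, and show that it has order $k^{-1}$. For the lower bounds we construct planar problems on which the algorithm does not move at all during its first $k$ steps.

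\subsection{Paper layout}
Section \ref{sec:Prelim} fixes the notation. Section \ref{sec:BAT} contains the problem, the algorithm, the main theorem, sufficient conditions for its hypotheses, and a comparison with earlier work. Section \ref{sec:Prep} is devoted to the inner Halpern iteration. The outer iteration and the planar examples are treated in Section \ref{sec:Analysis}, where Theorem \ref{thm:Main} is proved.

\section{Preliminaries}\label{sec:Prelim}
Throughout, $X$ is a real Hilbert space, $B[x,r]$ is the closed ball with center $x$ and radius $r$, and $s_+:=\max\{s,0\}$. For a nonempty, closed and convex set $A\subseteq X$ we write $d(\cdot,A)$ for the distance to $A$ and $P_A$ for the orthogonal projection onto $A$. We use the following standard facts \cite{BC}. For all $x\in X$ and $p\in A$,
\begin{equation}\label{eq:Kolmogorov}
\langle x-P_A(x),p-P_A(x)\rangle\leq0,\qquad \|P_A(x)-p\|^2\leq\|x-p\|^2-d(x,A)^2 .
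\end{equation}
The convex function $\frac12d(\cdot,A)^2$ has the $1$-Lipschitz gradient $\Id-P_A$. If $F:X\to\R$ is convex and $\nabla F$ is $L$-Lipschitz, then for all $y,y'\in X$,
\begin{equation}\label{eq:Smooth}
\frac1{2L}\|\nabla F(y)-\nabla F(y')\|^2\leq F(y)-F(y')-\langle\nabla F(y'),y-y'\rangle\leq\frac L2\|y-y'\|^2 .
\end{equation}

A \emph{positive weight vector} has positive entries whose sum is $1$. A \emph{steering sequence} is a sequence $(\tau_t)_{t=0}^\infty$ in $(0,1)$ with $\tau_t\to0$ and $\sum_t\tau_t=\infty$. In particular $\sup_t\tau_t<1$. The condition $\sum_t|\tau_{t+1}-\tau_t|<\infty$, which is imposed in \cite{CR}, will not be needed.

A \emph{gauge} is a continuous function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(R)/R^2$ is nondecreasing on $(0,\infty)$ and takes its values in $(0,1/48]$. The number $1/48$ is only a normalization. For $\nu\in[0,1]$ we put
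\[
\varphi_\nu(R):=\varphi(R)/R^{\nu}\quad(R>0),\qquad\varphi_\nu(0):=0 .
\]
This is an increasing homeomorphism of $[0,\infty)$, and $\varphi_0=\varphi$. Since $\varphi_\nu(R)/R$ is nondecreasing and $\varphi_\nu(R)\leq R^{2-\nu}$, we have
\begin{equation}\label{eq:Gauge}
\varphi_\nu^{-1}(Ms)\leq M\varphi_\nu^{-1}(s)\quad\text{and}\quad\varphi_\nu^{-1}(s)\geq s^{1/(2-\nu)},\qquad\forall s\geq0,\ M\geq1 .
\end{equation}

The letters $C$ and $c$ denote positive constants which may change from line to line. We write $u_k\asymp v_k$ if $cv_k\leq u_k\leq Cv_k$ for all large $k$.

\section{The best approximation tuple problem and its rates}\label{sec:BAT}

\subsection{Problem formulation}

\begin{problem}[\cite{CR}]\label{prob:BAT}
The data are closed and convex bricks $\Omega_{i,j}\subseteq X$ ($1\leq i\leq m$, $1\leq j\leq m_i$) for which the satellites $\Omega_i:=\bigcap_j\Omega_{i,j}$ are nonempty, a nonempty, closed and convex pivot $\Omega_{m+1}$, and positive weight vectors $(\beta_i)_{i=1}^m$ and $(w_{i,j})_{j=1}^{m_i}$. The task is to minimize
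\[
\Phi(x):=\frac12\sum_{i=1}^m\beta_i\,d(x,\Omega_i)^2\qquad\text{over }x\in\Omega_{m+1}.
\]
\end{problem}

Let $P_i$ and $P_{i,j}$ be the projections onto $\Omega_i$ and $\Omega_{i,j}$, let $S$ be the solution set, and let $\Phi^*$ be the optimal value. Each $z\in S$ determines the BAT $(P_1(z),\ldots,P_m(z),z)$. When the pivot is bounded, $S$ is nonempty by weak compactness; it is also closed and convex. The weights $w_{i,j}$, which we count among the data, define
\[
T_i:=\sum_{j=1}^{m_i}w_{i,j}P_{i,j},\qquad g_i(y):=\frac12\sum_{j=1}^{m_i}w_{i,j}\,d(y,\Omega_{i,j})^2,\qquad\text{so that}\quad\nabla g_i=\Id-T_i .
\]

\begin{defin}\label{def:Class}
Let $\rho\geq2$ and let $\varphi,\psi$ be gauges. The class $\cC(\rho,\varphi,\psi)$ consists of all instances of Problem \ref{prob:BAT}, in all real Hilbert spaces, such that $B[0,\rho]$ contains the pivot and meets every satellite, and
\begin{align}
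\Phi(x)-\Phi^*&\geq\varphi(d(x,S)),&&\forall x\in\Omega_{m+1},\label{eq:Growth}\\
g_i(y)&\geq\psi(d(y,\Omega_i)),&&\forall y\in B[0,3\rho],\ 1\leq i\leq m.\label{eq:Regularity}
\end{align}
\end{defin}

Every finite-dimensional problem with a bounded pivot belongs to such a class (Proposition \ref{prop:Sufficient} below). For $\psi(R)=\sigma R^2$, condition \eqref{eq:Regularity} is linear regularity of the bricks on a ball.

\subsection{The algorithm}

\begin{alg}[{\cite[Algorithm 3.3]{CR}}]\label{alg:BAT}\leavevmode
\begin{enumerate}
\item \textbf{Input:} An instance of Problem \ref{prob:BAT}, steering sequences $(\tau_{i,t})_{t=0}^\infty$ for $1\leq i\leq m$, and relaxation parameters $\lambda_k,\gamma_k\in(0,1]$.
\item \textbf{Initialization:} A point $x^0\in\Omega_{m+1}$.
\item \textbf{Iterative step:} For $x\in X$ define the inner iterates
\begin{equation}\label{eq:Inner}
y_{i,0}(x):=x,\qquad y_{i,t+1}(x):=\tau_{i,t}x+(1-\tau_{i,t})T_i(y_{i,t}(x)),
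\end{equation}
put $\wh P_{i,k}(x):=y_{i,k+1}(x)$, and set
\begin{equation}\label{eq:Outer}
x^{k+1}:=(1-\lambda_k)x^k+\lambda_kP_{m+1}\Big((1-\gamma_k)x^k+\gamma_k\sum_{i=1}^m\beta_i\wh P_{i,k}(x^k)\Big).
\end{equation}
\end{enumerate}
\end{alg}

\begin{remark}
In \cite{CR} the operator $\wh P_{i,k}$ is written as a product. Formula \eqref{eq:Inner} spells out this product with the anchor $x$ kept fixed in all the factors, as in \cite[Definition 19 and Lemma 20]{CMR}. This is the meaning under which $\wh P_{i,k}$ approximates $P_i$.
\end{remark}

\subsection{The main theorem}
Fix $\rho$, $\varphi$, $\psi$ and the relaxation parameters, and put $\alpha:=\inf_k\lambda_k\gamma_k$. When all the satellites use the same steering sequence $(\tau_t)$, we define the \emph{worst-case error}
\[
E_k:=\sup d(x^k,S),
\]
where the supremum is over all problems in $\cC(\rho,\varphi,\psi)$ and all $x^0\in\Omega_{m+1}$.

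\begin{Thm}\label{thm:Main}\leavevmode
\begin{enumerate}[(i)]
\item Suppose that $\alpha>0$. Given arbitrary steering sequences, put
\begin{gather*}
\theta_{i,0}:=1,\qquad\theta_{i,n+1}:=(1-\tau_{i,n})\theta_{i,n}+\tau_{i,n}\psi_1^{-1}(\tau_{i,n}),\\
\Theta_k:=k^{-1}+\max\{\theta_{i,n}\,|\,1\leq i\leq m,\ k/2\leq n\leq k\}.
\end{gather*}
Then $\Theta_k\to0$, and for every problem in $\cC(\rho,\varphi,\psi)$,
\[
d(x^k,S)\leq C\varphi^{-1}(\Theta_k),\qquad\forall k\geq1 .
\]
In particular, if the solution is unique, then $(x^k)$ converges to it in norm.

\item There is $k_0$, depending only on $\varphi$ and $\psi$, such that for every steering sequence and all relaxation parameters,
\[
E_k\geq10^{-6}\,\varphi^{-1}\big(\psi_1^{-1}(1/k)\big),\qquad\forall k\geq k_0 .
\]

\item If $\alpha>0$ and $0\leq1/\tau_{t+1}-1/\tau_t\leq1$ for all $t$, then
\[
E_k\asymp\varphi^{-1}\big(\psi_1^{-1}(\tau_k)\big).
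\]

\item If $\alpha>0$, $\psi(R)=\sigma R^2$, and $\tau_t=a/(t+b)$ with $0<a<1$ and $b>a$, then
\[
E_k\asymp\varphi_\nu^{-1}(k^{-a}),\qquad\text{where }\nu:=\min\{1,2-2a\}.
\]
\end{enumerate}
The multiplicative constants depend only on $\rho$, $\alpha$, the steering sequences and, in (iv), on $\sigma$. The lower bounds in (ii)--(iv) remain true if the supremum is restricted to problems in $\R^2$ with one satellite, whose bricks are three disks and whose pivot is a segment disjoint from the satellite.
\end{Thm}

\begin{remark}
\begin{enumerate}[(i)]
\item Part (iii) covers $\tau_t=(t+2)^{-p}$ with $0<p\leq1$, and $\tau_t=a/(t+b)$ with $b>a\geq1$. By part (ii), the latter sequences have the best possible order, simultaneously for all $\varphi$ and $\psi$.
\item Let $\alpha>0$, let $\psi$ be quadratic, and let $\varphi(R)$ be a multiple of $R^q$ for small $R$, where $q\geq2$. For $\tau_t=a/(t+b)$ the theorem gives
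\[
E_k\asymp\begin{cases}k^{-a/(q-1)},&0<a\leq1/2,\\ k^{-a/(q-2+2a)},&1/2\leq a\leq1,\\ k^{-1/q},&a\geq1.\end{cases}
\]
Thus the optimal values are $a\geq1/2$ if $q=2$, and $a\geq1$ if $q>2$. The first $k$ steps evaluate each $T_i$ exactly $k(k+1)/2$ times. Hence, with optimal parameters, the number of evaluations needed to guarantee accuracy $\epsilon$ has the exact order $\epsilon^{-2q}$.
\end{enumerate}
\end{remark}

The next proposition relates Definition \ref{def:Class} to the geometry of the sets. The arguments are classical; for the second part see \cite{GPR}.

\begin{proposition}\label{prop:Sufficient}
Suppose that $B[0,\rho]$, $\rho\geq2$, contains the pivot and meets every satellite.
\begin{enumerate}[(i)]
\item If $\dim X<\infty$, then \eqref{eq:Growth} and \eqref{eq:Regularity} hold for some gauges.
\item If every satellite has an interior point, then \eqref{eq:Regularity} holds with $\psi(R)=\sigma R^2$ for some $\sigma>0$.
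\item Suppose that some satellite $\Omega_s$ is disjoint from the pivot and uniformly convex: there is a nondecreasing function $\delta$, positive on $(0,\infty)$, such that $B[\frac12(u+u'),\delta(\|u-u'\|)]\subseteq\Omega_s$ for all $u,u'\in\Omega_s$. Then the solution is unique and \eqref{eq:Growth} holds for some gauge. If $\delta(R)$ is a multiple of $R^q$, $q\geq2$, then one can take $\varphi(R)=c\min\{R^q,R^2\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The distances in \eqref{eq:Growth} and \eqref{eq:Regularity} are at most $4\rho$. If $\chi:(0,\infty)\to(0,1]$ is nondecreasing, then
\[
R\longmapsto\frac{R}{48(4\rho)^2}\int_0^R\chi(s)\,ds
\]
is a gauge which does not exceed $\chi$ on $(0,4\rho]$. So a gauge exists as soon as there is a positive nondecreasing lower bound.

(i) By compactness, the infimum of $\Phi(x)-\Phi^*$ over the points $x\in\Omega_{m+1}$ with $d(x,S)\geq R$ is positive (possibly infinite) for each $R>0$. It is nondecreasing in $R$. The same reasoning applies to each $g_i$ on $B[0,3\rho]$.

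(ii) Let $B[u,r]\subseteq\Omega_i$, $y\notin\Omega_i$ and $\ell:=\max_jd(y,\Omega_{i,j})$. For each $j$, the point $(ry+\ell u)/(r+\ell)$ is a convex combination of $P_{i,j}(y)$ and $u+(r/\ell)(y-P_{i,j}(y))\in B[u,r]$. Hence it lies in $\Omega_i$, and $d(y,\Omega_i)\leq\ell\|y-u\|/r$. It remains to note that $g_i(y)\geq\frac12\ell^2\min_jw_{i,j}$.

(iii) Let $z\in S$, $x\in\Omega_{m+1}$ and $v:=z-P_s(z)\neq0$. Since $\langle\nabla\Phi(z),x-z\rangle\geq0$ and every summand of $\Phi$ is convex,
\begin{align*}
(\Phi(x)-\Phi^*)/\beta_s&\geq\tfrac12d(x,\Omega_s)^2-\tfrac12\|v\|^2-\langle v,x-z\rangle\\
&=\tfrac12\|x-P_s(x)-v\|^2+\langle v,P_s(z)-P_s(x)\rangle .
\end{align*}
Uniform convexity and \eqref{eq:Kolmogorov} show that the last term is at least $2\|v\|\delta(\|P_s(x)-P_s(z)\|)$. With $R:=\|x-z\|$, one of the numbers $\|x-P_s(x)-v\|$ and $\|P_s(x)-P_s(z)\|$ is at least $R/2$. Thus $\Phi(x)-\Phi^*\geq\beta_s\min\{R^2/8,\,2\|v\|\delta(R/2)\}$, which gives all the assertions.
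\end{proof}

\subsection{A short comparison with Censor and Reem \cite{CR} and related work}
First, assume the hypotheses of the convergence part of \cite[Theorem 3.5]{CR}. There the solution is unique and $\lambda_k,\gamma_k$ have positive limits, so $\alpha>0$. Proposition \ref{prop:Sufficient}(i) and Theorem \ref{thm:Main}(i) therefore recover the convergence, now with an error bound. A strictly convex set with more than one point has an interior point, so $\psi$ can be taken quadratic unless some satellite is a singleton. The disk examples satisfy all the geometric hypotheses of \cite{CR}, so these hypotheses do not improve the worst-case rates.

Second, our constants do not involve the dimension, and the satellites need not be bounded. For example, the iterates converge in norm in any Hilbert space if $\alpha>0$, the pivot is bounded, the satellites have interior points, and one of them is uniformly convex and disjoint from the pivot.

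Third, rates are known for Halpern's iteration by itself. Bounds of order $1/n$ on the fixed point residual appear in \cite{SS,Lieder}. Closest to us is the work of Barros, Guigues, Behling and Santos \cite{BGBS}. In our notation, they prove
\[
\|y_{i,n}(x)-P_i(x)\|^2=O(\psi_1^{-1}(\tau_n))
\]
in a Euclidean space when $\psi$ is a power near $0$, $\tau_t/\tau_{t+1}\to1$ and $\limsup_t(1/\tau_{t+1}-1/\tau_t)<2$. This corresponds to the case $p=P_i(x)$ of the estimates in Section \ref{sec:Prep}. If only such a norm bound is inserted into the outer iteration, then for quadratic $\psi$ and $\tau_t=1/(t+2)$ one obtains the order $k^{-1/(2q-2)}$. For every $q>2$ this is worse than the true order $k^{-1/q}$.

Finally, we point out two limitations. When $S$ is not a singleton, the theorem controls $d(x^k,S)$ and does not assert that $(x^k)$ converges. For steering sequences outside (iii) and (iv), the bounds in (i) and (ii) need not match.

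\section{Preparatory results}\label{sec:Prep}
Consider a problem in $\cC(\rho,\varphi,\psi)$. For $x\in\Omega_{m+1}$ and $p\in\Omega_i$ define the \emph{defect}
\[
\Delta_{i,n}(x,p):=\|y_{i,n}(x)-p\|^2-\|x-p\|^2+d(x,\Omega_i)^2 .
\]
By \eqref{eq:Kolmogorov} it would be nonpositive if $y_{i,n}(x)$ were the exact projection. Also,
\begin{equation}\label{eq:DefectNorm}
\Delta_{i,n}(x,P_i(x))=\|y_{i,n}(x)-P_i(x)\|^2 .
\end{equation}

In this section we fix $i$, $x$ and $p$, and omit the index $i$. The constants do not depend on $x$ or $p$, and \eqref{eq:Growth} is not used. Write
\[
y_t:=y_{i,t}(x),\quad\bar x:=P_i(x),\quad D:=\|x-\bar x\|,\quad H_t:=\tfrac12\Delta_t(x,p),\quad\mu_t:=1/\tau_t-1 .
\]
Take $p_0\in\Omega\cap B[0,\rho]$. Since $T$ is nonexpansive and fixes $p_0$, induction gives $\|y_t-p_0\|\leq\|x-p_0\|\leq2\rho$. Hence $D\leq2\rho$, and \eqref{eq:Regularity} applies to every $y_t$.

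We use the familiar interpretation of \eqref{eq:Inner} as a gradient method for a penalized function. Put
\[
f(y):=\tfrac12\|y-x\|^2-\tfrac12D^2,\qquad F_t:=f+\mu_tg,\qquad V_t:=F_t(y_t)-g(y_t).
\]
Then $F_t$ is convex, $\nabla F_t$ is $(1/\tau_t)$-Lipschitz, and $y_{t+1}=y_t-\tau_t\nabla F_t(y_t)$. Applying \eqref{eq:Kolmogorov} to each brick gives $\langle\nabla g(y),y-p\rangle\geq2g(y)$. Therefore, for all $y\in X$,
\begin{equation}\label{eq:Radial}
\langle\nabla F_t(y),y-p\rangle\geq\tfrac12\big(\|y-p\|^2-\|x-p\|^2+D^2\big)+F_t(y)+\mu_tg(y).
\end{equation}
Moreover, $\langle x-\bar x,y-\bar x\rangle\leq\langle x-\bar x,y-P_\Omega(y)\rangle$ by \eqref{eq:Kolmogorov}, and so
\begin{equation}\label{eq:fLower}
f(y)=\tfrac12\|y-\bar x\|^2-\langle x-\bar x,y-\bar x\rangle\geq\tfrac12\|y-\bar x\|^2-D\,d(y,\Omega).
\end{equation}

\begin{Lem}\label{lem:Basic}
For every steering sequence and all $t\geq0$,
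\begin{gather}
F_t(y_{t+1})+\tfrac12\tau_t\|\nabla F_t(y_{t+1})\|^2\leq F_t(y_t)-\tfrac12\tau_t\|\nabla F_t(y_t)\|^2,\label{eq:Descent}\\
H_{t+1}+\tau_tF_t(y_{t+1})\leq(1-\tau_t)(H_t-g(y_t)),\label{eq:Hstep}\\
F_t(y_{t+1})\geq-C\psi_1^{-1}(\tau_t).\label{eq:FLower}
\end{gather}
Consequently,
\begin{equation}\label{eq:Hrec}
H_{t+1}\leq(1-\tau_t)H_t+C\tau_t\psi_1^{-1}(\tau_t),
\end{equation}
and $\Delta_n(x,p)\leq C\theta_n$ for all $n$.
\end{Lem}

\begin{proof}
Inequality \eqref{eq:Descent} is the first inequality in \eqref{eq:Smooth} for $F=F_t$, $L=1/\tau_t$, $y=y_t$ and $y'=y_{t+1}$. By \eqref{eq:Radial}, \eqref{eq:Descent} and $\tau_t\mu_t=1-\tau_t$,
\begin{align*}
H_{t+1}&=H_t-\tau_t\langle\nabla F_t(y_t),y_t-p\rangle+\tfrac12\tau_t^2\|\nabla F_t(y_t)\|^2\\
&\leq(1-\tau_t)(H_t-g(y_t))-\tau_t\big(F_t(y_t)-\tfrac12\tau_t\|\nabla F_t(y_t)\|^2\big)\\
&\leq(1-\tau_t)(H_t-g(y_t))-\tau_tF_t(y_{t+1}).
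\end{align*}
This is \eqref{eq:Hstep}. Next, let $s:=d(y_{t+1},\Omega)$. By \eqref{eq:fLower} and \eqref{eq:Regularity}, $F_t(y_{t+1})\geq s(\mu_t\psi_1(s)-D)$. The right-hand side can be negative only if $s<\psi_1^{-1}(D/\mu_t)$, so it is always at least $-D\psi_1^{-1}(D/\mu_t)$. Since $D/\mu_t\leq C\tau_t$, \eqref{eq:FLower} follows from \eqref{eq:Gauge}. Combining \eqref{eq:Hstep} and \eqref{eq:FLower} gives \eqref{eq:Hrec}. The last assertion follows by induction, because $H_0=D^2/2\leq2\rho^2$.
\end{proof}

For quadratic $\psi$ and $\tau_t=1/(t+2)$, the number $\theta_n$ has order $(\log n)/n$. The next lemma removes the logarithm by using the term $g(y_t)$ in \eqref{eq:Hstep} to pay for the growth of $\mu_t$.

\begin{Lem}\label{lem:Slow}
If $1/\tau_{t+1}-1/\tau_t\leq1$ for all $t$, then $\Delta_n(x,p)\leq C\psi_1^{-1}(\tau_n)$ for all $n\geq1$.
\end{Lem}

\begin{proof}
The hypothesis says that $\mu_{t+1}-1\leq\mu_t$, so $V_{t+1}\leq F_t(y_{t+1})$. By \eqref{eq:Hstep} and \eqref{eq:Descent},
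\begin{equation}\label{eq:Lyapunov}
\begin{split}
H_{t+1}+V_{t+1}&\leq H_{t+1}+F_t(y_{t+1})\\
&\leq(1-\tau_t)\big(H_t-g(y_t)+F_t(y_{t+1})\big)\leq(1-\tau_t)(H_t+V_t).
\end{split}
\end{equation}
We have $H_0+V_0=(\mu_0-1)g(x)\leq C$ and $1-\tau_t=\mu_t/(\mu_t+1)\leq\mu_t/\mu_{t+1}$. Iterating \eqref{eq:Lyapunov} gives
\[
H_n+F_{n-1}(y_n)\leq C\mu_0/\mu_n\leq C\tau_n .
\]
By \eqref{eq:FLower}, $H_n\leq C\tau_n+C\psi_1^{-1}(\tau_{n-1})$. The hypothesis also implies $\tau_{n-1}\leq2\tau_n$, and \eqref{eq:Gauge} finishes the proof.
\end{proof}

\begin{remark}
For $\tau_t=1/(t+2)$ we have $H_0+V_0=0$, and \eqref{eq:Lyapunov} yields
\[
\langle x-y_n,p-y_n\rangle\leq-n\,g(y_n)\leq0,\qquad\forall p\in\Omega .
\]
So every inner iterate satisfies the first inequality of \eqref{eq:Kolmogorov} with no error at all. Condition \eqref{eq:Regularity} plays no role in this fact.
\end{remark}

When $\tau_t=a/(t+b)$ with $a<1$, the early inner iterations are forgotten slowly. A sharp bound must then take into account how close $p$ is to $\bar x$.

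\begin{Lem}\label{lem:Fast}
Let $\psi$, $(\tau_t)$ and $\nu$ be as in Theorem \ref{thm:Main}(iv), and put $\kappa:=\min\{a,1/2\}$, so that $\nu=2-a/\kappa$. If $n\geq1$, $n^{-\kappa}\leq R\leq2\rho$ and $\|p-\bar x\|\leq R$, then
\[
\Delta_n(x,p)\leq Cn^{-a}R^\nu .
\]
\end{Lem}

\begin{proof}
We will use the elementary estimate
\begin{equation}\label{eq:Product}
c\Big(\frac{t+1}n\Big)^a\leq\prod_{s=t}^{n-1}(1-\tau_s)\leq\exp\Big(-\sum_{s=t}^{n-1}\tau_s\Big)\leq C\Big(\frac{t+1}n\Big)^a,\qquad0\leq t\leq n .
\end{equation}

\emph{Step 1: the distance to $\Omega$.} By convexity of the squared norm, \eqref{eq:Kolmogorov} and \eqref{eq:Regularity},
\[
\|T(y_t)-P_\Omega(y_t)\|^2\leq d(y_t,\Omega)^2-2g(y_t)\leq(1-2\sigma)\,d(y_t,\Omega)^2 .
\]
Hence $d(y_{t+1},\Omega)\leq\tau_tD+\sqrt{1-2\sigma}\,d(y_t,\Omega)$. It follows that
\begin{equation}\label{eq:Feasibility}
d(y_t,\Omega)\leq C(t+1)^{-1},\qquad g(y_t)\leq\tfrac12d(y_t,\Omega)^2\leq C(t+1)^{-2}.
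\end{equation}

\emph{Step 2: the distance to $\bar x$.} Using \eqref{eq:Radial} with $\bar x$ in place of $p$, we get for all $y\in X$
\[
\tfrac12\|\nabla F_t(y)\|^2\geq\langle\nabla F_t(y),y-\bar x\rangle-\tfrac12\|y-\bar x\|^2\geq f(y)+2\mu_tg(y).
\]
Insert this in both sides of \eqref{eq:Descent}. Since $\mu_t(1-2\tau_t)=(1-\tau_t)(\mu_t-1)$, the result is
\[
(1+\tau_t)f(y_{t+1})+\mu_t(1+2\tau_t)g(y_{t+1})\leq(1-\tau_t)V_t .
\]
Now $\mu_t(1+2\tau_t)/(1+\tau_t)=\mu_t+(1-\tau_t)/(1+\tau_t)\geq\mu_t+1-2\tau_t$ and $\mu_{t+1}=\mu_t+1/a$. Therefore
\[
V_{t+1}\leq\frac{1-\tau_t}{1+\tau_t}\,V_t+r_t,\qquad r_t:=\Big(\frac1a-2+2\tau_t\Big)_+\,g(y_{t+1}).
\]
By \eqref{eq:Feasibility}, $r_t\leq C(t+1)^{-2}$ if $a<1/2$, and $r_t\leq C(t+1)^{-3}$ if $1/2\leq a<1$. In both cases $\sum_t(t+1)^{2a}r_t\leq C$. Since $V_0\leq C$ and $(1-\tau_t)/(1+\tau_t)\leq e^{-2\tau_t}$, \eqref{eq:Product} gives $V_t\leq Ct^{-2a}$ for $t\geq1$. As $f(y_t)\leq V_t+g(y_t)$, we conclude from \eqref{eq:fLower} and \eqref{eq:Feasibility} that
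\begin{equation}\label{eq:NormError}
\|y_t-\bar x\|^2\leq C(t^{-2a}+t^{-1})\leq Ct^{-2\kappa},\qquad\forall t\geq1 .
\end{equation}

\emph{Step 3: the defect.} Let $t_0:=\lceil R^{-1/\kappa}\rceil$. Then $1\leq t_0\leq n$, $t_0\leq CR^{-1/\kappa}$, and $t_0^{-1}\leq t_0^{-2\kappa}\leq R^2$. By \eqref{eq:Kolmogorov} and \eqref{eq:NormError},
\[
2H_{t_0}\leq\|y_{t_0}-p\|^2-\|\bar x-p\|^2\leq2R\|y_{t_0}-\bar x\|+\|y_{t_0}-\bar x\|^2\leq CR^2 .
\]
We iterate \eqref{eq:Hrec} from $t_0$ to $n$. Since $\psi_1^{-1}(\tau_t)=\tau_t/\sigma$ and $a<1$, \eqref{eq:Product} gives
\[
H_n\leq C\Big(\frac{t_0}n\Big)^aR^2+Cn^{-a}\sum_{t\geq t_0}(t+1)^{a-2}\leq C\Big(\frac{t_0}n\Big)^a\Big(R^2+\frac1{t_0}\Big)\leq Cn^{-a}R^{2-a/\kappa}.\qedhere
\]
\end{proof}

\section{Upper and lower bounds for the BAT algorithm}\label{sec:Analysis}
We first transfer the defect estimates to the outer iteration, then construct the examples, and finally prove Theorem \ref{thm:Main}. For a problem in $\cC(\rho,\varphi,\psi)$, let $\wt x^l$ be the value of $P_{m+1}$ in step $l$ of \eqref{eq:Outer}, so that $x^{l+1}=(1-\lambda_l)x^l+\lambda_l\wt x^l$. All these points lie in the pivot. Put $z^l:=P_S(x^l)$, $d_l:=\|x^l-z^l\|\leq2\rho$, and
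\[
\varepsilon_l:=\max_{1\leq i\leq m}\max\big\{\Delta_{i,l+1}(x^l,P_i(x^l)),\ \Delta_{i,l+1}(x^l,P_i(z^l))\big\}\geq0 .
\]
The next lemma is in the spirit of the estimates for inexact gradient methods in \cite{SLB,DGN}.

\begin{Lem}\label{lem:Outer}
For every $l\geq0$,
\begin{gather}
\|\wt x^l-z^l\|^2+\tfrac13\gamma_l(\Phi(\wt x^l)-\Phi^*)\leq d_l^2+2\gamma_l\varepsilon_l,\label{eq:Value}\\
d_{l+1}^2\leq d_l^2-\lambda_l\gamma_l\big(\tfrac13\varphi(d_l/2)-2\varepsilon_l\big).\label{eq:Distance}
\end{gather}
\end{Lem}

\begin{proof}
We omit the index $l$ and write $y_i:=\wh P_{i,l}(x)$ and $v:=\nabla\Phi(z)=z-\sum_i\beta_iP_i(z)$. Define
\[
\Lambda(\xi):=\Phi(\xi)-\Phi^*-\langle v,\xi-z\rangle,\qquad u:=(1-\gamma)x+\gamma\sum_i\beta_iy_i+\gamma v .
\]
Since $\wt x=P_{m+1}(u-\gamma v)$ and $z\in\Omega_{m+1}$, the first inequality of \eqref{eq:Kolmogorov} gives
\[
\|\wt x-z\|^2+\|u-\wt x\|^2+2\gamma\langle v,\wt x-z\rangle\leq\|u-z\|^2 .
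\]
We have $u-z=(1-\gamma)(x-z)+\gamma\sum_i\beta_i(y_i-P_i(z))$, and by the definition of the defect,
\[
\sum_i\beta_i\|y_i-P_i(z)\|^2\leq\varepsilon+\sum_i\beta_i\|x-P_i(z)\|^2-2\Phi(x)=\varepsilon+d^2-2\Lambda(x).
\]
Convexity of the squared norm and $\gamma\leq1$ now yield
\begin{equation}\label{eq:Bracket}
\|\wt x-z\|^2+\gamma\big[\|u-\wt x\|^2+2\Lambda(x)+2\langle v,\wt x-z\rangle\big]\leq d^2+\gamma\varepsilon .
\end{equation}

The gradient of $\Phi$ is $1$-Lipschitz. Hence \eqref{eq:Smooth} gives first $\|\nabla\Lambda(x)\|^2\leq2\Lambda(x)$, and then $2\Lambda(\wt x)\leq(\sqrt{2\Lambda(x)}+\|\wt x-x\|)^2$. Since
\[
u-x=\gamma\Big(\sum_i\beta_i(y_i-P_i(x))-\nabla\Lambda(x)\Big),
\]
\eqref{eq:DefectNorm} shows that $\|\wt x-x\|\leq\|u-\wt x\|+\sqrt\varepsilon+\sqrt{2\Lambda(x)}$. By the Cauchy--Schwarz inequality,
\[
2\Lambda(\wt x)\leq\big(2\sqrt{2\Lambda(x)}+\|u-\wt x\|+\sqrt\varepsilon\big)^2\leq6\big(2\Lambda(x)+\|u-\wt x\|^2+\varepsilon\big).
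\]
Optimality of $z$ gives $\langle v,\wt x-z\rangle\geq0$. So the bracket in \eqref{eq:Bracket} is at least
\[
\tfrac13\big(\Lambda(\wt x)+\langle v,\wt x-z\rangle\big)-\varepsilon=\tfrac13(\Phi(\wt x)-\Phi^*)-\varepsilon,
\]
and \eqref{eq:Value} follows.

We claim that $d(\wt x,S)^2\leq d^2-\frac13\gamma\varphi(d/2)+2\gamma\varepsilon$. If $d(\wt x,S)\geq d/2$, this follows from \eqref{eq:Value} and \eqref{eq:Growth}. Otherwise it follows from $\varphi(d/2)\leq d^2/4$. The claim and the convexity of $d(\cdot,S)^2$ give \eqref{eq:Distance}.
\end{proof}

\begin{Lem}\label{lem:Window}
Let $\alpha>0$, let $1\leq K\leq k$ be integers, and let $R>0$. Suppose that
\[
\alpha K\varphi(R/2)>24\rho^2\qquad\text{and}\qquad12\varepsilon_l\leq\varphi(\max\{d_l,R\}/2)\quad\text{for }k-K\leq l<k .
\]
Then $d_k\leq\sqrt2R$.
\end{Lem}

\begin{proof}
Let $k-K\leq l<k$. If $d_l\geq R$, then \eqref{eq:Distance} gives $d_{l+1}^2\leq d_l^2-\frac16\alpha\varphi(R/2)$. If $d_l<R$, it gives $d_{l+1}^2\leq R^2+\frac16\varphi(R/2)\leq2R^2$. Since $d_{k-K}^2\leq4\rho^2$, the first case cannot occur for all $K$ indices. After the second case has occurred once, both cases preserve the inequality $d_l^2\leq2R^2$.
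\end{proof}

We turn to the lower bounds. Given a steering sequence $(\tau_t)$, define $L_0:=1$ and $L_{n+1}:=1+(1-\tau_n)L_n$. By induction,
\begin{equation}\label{eq:Ln}
L_n\leq n+1,\qquad\text{and}\qquad L_n\leq1/\tau_n\ \text{ if $(\tau_t)$ is nonincreasing}.
\end{equation}
In the example below, the inner iterates stay outside a slightly tilted brick for a long time. This brick pushes them sideways, away from the solution.

\begin{Lem}\label{lem:Stall}
Let $0\leq j\leq k$ be integers and put $\Pi:=\prod_{s=j}^{k-1}(1-\tau_s)$. Suppose that $h\in(0,1/4]$ and $R\in(0,1]$ satisfy
\begin{equation}\label{eq:StallConditions}
\psi_1(2h)\max_{0\leq n\leq j}L_n\leq\frac1{16},\qquad\varphi(R)\leq\frac{\Pi}{100}\min\{h,R\sqrt h\}.
\end{equation}
Then there are a planar problem in $\cC(\rho,\varphi,\psi)$ with a unique solution $x^*$, and a starting point with $\|x^0-x^*\|=R$, such that $x^0=x^1=\cdots=x^k$ for all relaxation parameters. In particular $E_k\geq R$. This inequality also holds for the supremum over the disk problems described in Theorem \ref{thm:Main}.
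\end{Lem}

\begin{proof}
\emph{Step 1: the problem.} Put
\[
\vartheta:=\tfrac12\min\{h/R,\sqrt h\}\leq\tfrac14,\qquad w:=\psi(2h)/h^2\leq\tfrac1{12}.
\]
Then $\vartheta(R+2\vartheta)\leq h$. Take $X=\R^2$, $m=1$, and the bricks
\[
\Omega_{1,1}:=\{\xi_2\leq0\},\qquad\Omega_{1,2}:=\{\xi_2\leq\vartheta\xi_1\},\qquad\Omega_{1,3}:=\Omega_{1,1}+(0,h),
\]
with weights $w$, $(1-w)/2$ and $(1-w)/2$. Let $e=(e_1,e_2)$ be the unit vector with $e_1>0$ and $e_2=\varphi(R)/R$. By \eqref{eq:StallConditions}, $e_2\leq\vartheta\Pi/50$, and hence $e_1\geq24/25$. The pivot is the segment joining $x^*:=(0,1)$ to $x^0:=x^*+Re$.

The satellite contains the origin and lies in the lower half-plane. So $\Phi(x^*)=1/2$, and for $0\leq s\leq R$,
\[
\Phi(x^*+se)-\tfrac12\geq se_2\geq\varphi(s).
\]
Thus $S=\{x^*\}$ and \eqref{eq:Growth} holds. The pivot lies in $B[0,2]$.

To check \eqref{eq:Regularity}, let $\delta_r$ be the least $s\geq0$ with $y-(0,s)\in\Omega_{1,r}$, and let $d:=d(y,\Omega_1)$. Each brick is the region below the graph of a $1$-Lipschitz function. Hence
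\begin{equation}\label{eq:Vertical}
\delta_r\leq\sqrt2\,d(y,\Omega_{1,r}),\qquad\delta_3=(\delta_1-h)_+,\qquad d\leq\max\{\delta_1,\delta_2\}.
\end{equation}
In particular $g_1(y)\geq\frac14w\delta_1^2+\frac1{12}(\delta_2^2+\delta_3^2)$. If $d\leq\delta_2$, or if $2h\leq d\leq\delta_1$, this gives $g_1(y)\geq d^2/48\geq\psi(d)$. In the remaining case $d\leq\min\{2h,\delta_1\}$, and then $g_1(y)\geq d^2\psi(2h)/(2h)^2\geq\psi(d)$. So \eqref{eq:Regularity} holds on the whole plane.

\emph{Step 2: the algorithm does not move.} For $y=(\xi_1,\xi_2)$ we have $\nabla g_1(y)=(-\vartheta u(y),v(y))$, where
\[
u(y):=\frac{(1-w)(\xi_2-\vartheta\xi_1)_+}{2(1+\vartheta^2)},\qquad v(y):=u(y)+w(\xi_2)_++\frac{1-w}2(\xi_2-h)_+ .
\]
On the closed first quadrant $0\leq u(y)\leq v(y)\leq\xi_2$, so $T_1$ maps this quadrant into itself. Write $x^0=(x_1,x_2)$, where $0\leq x_1\leq R$ and $1\leq x_2\leq2$, and let $y_n:=y_{1,n}(x^0)$. All the points $y_n$ and $T_1(y_n)$ lie in the quadrant. Put
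\[
s_n:=x^0-T_1(y_n)=:(-\vartheta U_n,Z_n).
\]
By \eqref{eq:Inner},
\begin{equation}\label{eq:sn}
y_{n+1}=x^0-(1-\tau_n)s_n,\qquad s_0=\nabla g_1(y_0),\qquad s_{n+1}=(1-\tau_n)s_n+\nabla g_1(y_{n+1}).
\end{equation}
It follows that $0\leq U_n\leq Z_n\leq x_2\leq2$. Therefore the coordinates of $y_n=(\xi_1,\xi_2)$ satisfy $0\leq\xi_2\leq x_2$ and $\vartheta\xi_1\leq\vartheta(R+2\vartheta)\leq h$. Consequently,
\[
u(y_n)\geq\tfrac13(\xi_2-h)_+,\qquad v(y_n)\leq u(y_n)+\tfrac{1+w}2(\xi_2-h)_++wh\leq3u(y_n)+wh .
\]
The first of these inequalities gives
\[
Z_n=x_2-\xi_2+v(y_n)\geq\tfrac13(x_2-h)\geq\tfrac14,
\]
and the second, together with \eqref{eq:sn}, gives $Z_n\leq3U_n+whL_n$. For $n\leq j$ we have $whL_n=2\psi_1(2h)L_n\leq1/8$, and so $U_n\geq1/24$. Since $U_{n+1}\geq(1-\tau_n)U_n$, we obtain $U_n\geq\Pi/24$ for all $n\leq k$. Hence
\[
\langle s_n,e\rangle\leq-\frac{\vartheta\Pi}{24}\cdot\frac{24}{25}+2\cdot\frac{\vartheta\Pi}{50}=0,\qquad0\leq n\leq k .
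\]
If $x^l=x^0$ and $l<k$, then the point projected in step $l$ is $x^0-\gamma_l(1-\tau_l)s_l$. By the last inequality, its projection onto the pivot is the endpoint $x^0$. Thus $x^{l+1}=x^0$.

\emph{Step 3: disks.} Replace $\Omega_{1,1}$ and $\Omega_{1,2}$ by the disks of radius $N$ which are contained in them and touch their boundaries at the origin, and keep the relation $\Omega_{1,3}=\Omega_{1,1}+(0,h)$. The proof of \eqref{eq:Growth} is unchanged. For large $N$ the three disks contain the origin, so their projections map $B[0,3\rho]$ into itself. Moreover, within $[-3\rho,3\rho]^2$ each disk is the region below the graph of a $1$-Lipschitz function. Hence \eqref{eq:Vertical}, and with it \eqref{eq:Regularity}, holds on $B[0,3\rho]$. As $N\to\infty$, the projections onto the disks converge to those onto the half-planes, uniformly on bounded sets. So the $k$-th iterate tends to $x^0$, and its distance from $x^*$ tends to $R$.
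\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
\emph{Upper bounds.} In each case we apply Lemma \ref{lem:Window} with a radius $R$ which involves a sufficiently large constant $M\geq1$. The stated bound then follows from \eqref{eq:Gauge}.

(i) We have $\theta_{i,n}\to0$, because $\psi_1^{-1}(\tau_{i,n})\to0$ and $\sum_n\tau_{i,n}=\infty$. Thus $\Theta_k\to0$. Let $K:=\lceil k/2\rceil$. For $k-K\leq l<k$ we have $k/2\leq l+1\leq k$, so Lemma \ref{lem:Basic} gives $\varepsilon_l\leq C\Theta_k$. Also $K\Theta_k\geq1/2$. Hence $R:=2\varphi^{-1}(M\Theta_k)$ satisfies the hypotheses of Lemma \ref{lem:Window}.

(iii) Let $K:=\min\{k,\lceil1/(2\tau_k)\rceil\}$. For $k-K\leq l<k$,
\[
1/\tau_{l+1}\geq1/\tau_k-(K-1)\geq1/(2\tau_k),
\]
so Lemma \ref{lem:Slow} gives $\varepsilon_l\leq C\psi_1^{-1}(\tau_k)$. Since $1/\tau_k\leq1/\tau_0+k$, we have $K\psi_1^{-1}(\tau_k)\geq K\tau_k\geq c$. Hence we can take $R:=2\varphi^{-1}(M\psi_1^{-1}(\tau_k))$.

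(iv) Let $K:=\lceil k/2\rceil$ and $R:=2\varphi_\nu^{-1}(Mk^{-a})$. We may assume that $R\leq2\rho$, since otherwise $d_k\leq R$ trivially. As $a/(2-\nu)=\kappa$, \eqref{eq:Gauge} gives $R\geq2k^{-\kappa}$. Let $k-K\leq l<k$ and $r:=\max\{d_l,R\}$. Then $(l+1)^{-\kappa}\leq r\leq2\rho$ and $\|P_i(z^l)-P_i(x^l)\|\leq r$. Lemma \ref{lem:Fast} gives $\varepsilon_l\leq Ck^{-a}r^\nu$, whereas
\[
\varphi(r/2)=(r/2)^\nu\varphi_\nu(r/2)\geq\tfrac12Mk^{-a}r^\nu .
\]
Also $\varphi(R/2)\geq Mk^{-a-\kappa\nu}=Mk^{-2\kappa}\geq M/k$. So Lemma \ref{lem:Window} applies.

\emph{Lower bounds in (ii) and (iii).} Let $L:=2k$ in (ii) and $L:=1/\tau_k$ in (iii). By \eqref{eq:Ln}, $L_n\leq L$ for all $n\leq k$. Take
\[
j:=k,\qquad h:=\tfrac12\psi_1^{-1}\big(1/(16L)\big),\qquad R:=\varphi^{-1}(10^{-4}h).
\]
Then $\Pi=1$, and $R\geq\sqrt h/100$ by \eqref{eq:Gauge}, so \eqref{eq:StallConditions} holds. Moreover, $h\leq1/4$ and $R\leq1$ as soon as $L$ exceeds a threshold which depends only on $\varphi$ and $\psi$. Lemma \ref{lem:Stall} and \eqref{eq:Gauge} give
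\[
E_k\geq R\geq\frac1{320000}\,\varphi^{-1}\big(\psi_1^{-1}(1/L)\big).
\]
This is the lower bound in (iii). For $L=2k$, one more use of \eqref{eq:Gauge} gives (ii).

\emph{Lower bound in (iv).} Let $r:=\varphi_\nu^{-1}(k^{-a})$, so that $\varphi(r)=k^{-a}r^\nu$. For large $k$ we have $k^{-\kappa}\leq r\leq1$. Put $R:=\eta r$, where $\eta\in(0,1]$ will be chosen below, and
\[
j:=\begin{cases}0,&a\leq1/2,\\ \lceil r^{-2}\rceil-1,&a>1/2,\end{cases}\qquad h:=\frac1{4(j+1)} .
\]
Then $0\leq j<k$. The first condition in \eqref{eq:StallConditions} follows from $\psi_1(2h)\leq h/24$ and \eqref{eq:Ln}. For the second we use \eqref{eq:Product}. If $a\leq1/2$, then $\Pi\geq ck^{-a}$ and $\min\{h,R\sqrt h\}\geq\eta r/4$. If $a>1/2$, then $r^{-2}\leq j+1\leq2r^{-2}$, so $\Pi\geq ck^{-a}r^{-2a}$ and $\min\{h,R\sqrt h\}\geq\eta r^2/8$. In both cases
\[
\frac\Pi{100}\min\{h,R\sqrt h\}\geq c\,\eta\,k^{-a}r^\nu=c\,\eta\,\varphi(r),
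\]
where $c$ depends only on $a$ and $b$. On the other hand, $\varphi(R)\leq\eta^2\varphi(r)$. So \eqref{eq:StallConditions} holds with $\eta:=\min\{c,1\}$, and Lemma \ref{lem:Stall} gives $E_k\geq\eta\,\varphi_\nu^{-1}(k^{-a})$.

The assertion about disks is part of Lemma \ref{lem:Stall}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The rates in (iii) and (iv) hold for the whole computed tuple. Indeed,
\[
\|\wh P_{i,k}(x^k)-P_i(z^k)\|\leq\|\wh P_{i,k}(x^k)-P_i(x^k)\|+d_k .
\]
By Lemma \ref{lem:Slow} and \eqref{eq:NormError}, the first term on the right is at most $C\psi_1^{-1}(\tau_k)^{1/2}$ and $Ck^{-\kappa}$, respectively. By \eqref{eq:Gauge}, these quantities are bounded by a constant times the corresponding rates.

\item The examples in Lemma \ref{lem:Stall} depend on $k$, as is usual for worst-case bounds. For $\psi(R)=\sigma R^2$ their weights do not, and the examples can be merged into a single problem. Let $R_k$ be the radii used in any of the lower bounds, and let $(\zeta_k)$ be any positive sequence tending to $0$. Choose large $k_1<k_2<\cdots$ with $\zeta_{k_n}\leq2^{-n}/n$. Scale the half-plane example for $k_n$ by $2^{-n}$, and take the products of the corresponding bricks and pivots in the $\ell^2$-sum of the planes. The algorithm acts on each plane separately, so
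\[
\|x^{k_n}-x^*\|\geq2^{-n}R_{k_n}\geq n\,\zeta_{k_n}R_{k_n}.
\]
Condition \eqref{eq:Regularity} passes to the product by summation. If the components of $x-x^*$ have norms $s_n$ and $s^2=\sum_ns_n^2$, then the indices with $2^ns_n\geq s/2$ contribute at least $3s^2/4$ to this sum. Hence, for $x$ in the pivot,
\[
\Phi(x)-\Phi^*\geq\sum_n4^{-n}\varphi(2^ns_n)\geq3\varphi(s/2).
\]
Thus one fixed problem in $\cC(\rho,\varphi(\cdot/2),\psi)$ has an error which is not $O(\zeta_kR_k)$. In particular, the exponents above cannot be improved even if the constants are allowed to depend on the problem.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACJ} R. Aharoni, Y. Censor and Z. Jiang, \emph{Finding a best approximation pair of points for two polyhedra}, Comput. Optim. Appl. 71 (2018), 509--523.

\bibitem{BCC} J.-B. Baillon, P. L. Combettes and R. Cominetti, \emph{There is no variational characterization of the cycles in the method of periodic projections}, J. Funct. Anal. 262 (2012), 400--408.

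\bibitem{BGBS} P. Barros, V. Guigues, R. Behling and L.-R. Santos, \emph{New operator designs for Halpern iterations with explicit rates under H\"older error bounds}, arXiv:2601.14451 (2026).

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, Cham, 2017.

\bibitem{BLT} J. M. Borwein, G. Li and M. K. Tam, \emph{Convergence rate analysis for averaged fixed point iterations in common fixed point problems}, SIAM J. Optim. 27 (2017), 1--33.

\bibitem{CMR} Y. Censor, R. Mansour and D. Reem, \emph{The alternating simultaneous Halpern--Lions--Wittmann--Bauschke algorithm for finding the best approximation pair for two disjoint intersections of convex sets}, J. Approx. Theory 301 (2024), 106045; arXiv:2304.09600.

\bibitem{CR} Y. Censor and D. Reem, \emph{The best approximation tuple: an extension of the Cheney-Goldstein algorithm and results to the multiple sets case}, arXiv:2609.11105 (2026).

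\bibitem{CG} W. Cheney and A. A. Goldstein, \emph{Proximity maps for convex sets}, Proc. Amer. Math. Soc. 10 (1959), 448--450.

\bibitem{CB} P. L. Combettes and P. Bondon, \emph{Hard-constrained inconsistent signal feasibility problems}, IEEE Trans. Signal Process. 47 (1999), 2460--2468.

\bibitem{DGN} O. Devolder, F. Glineur and Yu. Nesterov, \emph{First-order methods of smooth convex optimization with inexact oracle}, Math. Program. 146 (2014), 37--75.

\bibitem{GPR} L. G. Gubin, B. T. Polyak and E. V. Raik, \emph{The method of projections for finding the common point of convex sets}, USSR Comput. Math. Math. Phys. 7 (1967), no. 6, 1--24.

\bibitem{Halpern} B. Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. 73 (1967), 957--961.

\bibitem{KLN} U. Kohlenbach, G. L\'opez-Acedo and A. Nicolae, \emph{Moduli of regularity and rates of convergence for Fej\'er monotone sequences}, Israel J. Math. 232 (2019), 261--297.

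\bibitem{Lieder} F. Lieder, \emph{On the convergence rate of the Halpern-iteration}, Optim. Lett. 15 (2021), 405--418.

\bibitem{SS} S. Sabach and S. Shtern, \emph{A first order method for solving convex bilevel optimization problems}, SIAM J. Optim. 27 (2017), 640--660.

\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach, \emph{Convergence rates of inexact proximal-gradient methods for convex optimization}, Advances in Neural Information Processing Systems 24 (2011), 1458--1466.

\end{thebibliography}

\end{document}
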